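# Near-Optimal Sampling of Sparse Signals of Any Length via Conjugation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that $O(B\log^8 (2B))$ uniformly random samples determine, with high probability, every signal of length $N$ that has at most $B$ nonzero Fourier coefficients. The bound holds for all $N$ and does not depend on $N$. Any bound of this kind must be $\Omega(B\log B)$. If the sample values are given exactly, as cyclotomic integers whose conjugates are bounded by $M$, we also find the frequencies in time polynomial in $B\log(N)\log(M)$. The method is to dilate the spectrum by Galois conjugation, which leaves the sample set fixed. It also lowers Evertse's bound on the number of nondegenerate solutions of a $B$-term linear equation in roots of unity from $B^{3B^2}$ to $B^{6B}$, which is optimal up to the constant 6.

## 1. INTRODUCTION

A signal of length $N$ is a function $\mathbf A:\mathbb Z_N\to\mathbb C$. Put $\zeta=e^{2\pi i/N}$. The signal is *$B$-sparse* if $\mathbf A(t)=\sum_{\omega\in S}c_\omega\zeta^{\omega t}$ for a set $S$ of at most $B$ frequencies. We observe $\mathbf A$ at $m$ independent, uniformly random positions, and ask how large $m$ must be for the observations to determine $\mathbf A$.

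Gilbert, Guha, Indyk, Muthukrishnan and Strauss [13] took up this question as a version of the uncertainty principle. They state that most sample sets suffice once their size exceeds $B$ by factors logarithmic in $N$ and in the precision. They also point out that their fast algorithm needs a larger sample set, with a more complicated distribution. Two questions arise. Must the number of random samples grow with $N$? Can uniformly random samples be decoded in time polynomial in $B$ and $\log N$?

Our *main result* answers the first question in the negative. We state it for signals in $d$ dimensions.

THEOREM 1. *There is an absolute constant $C$ with the following property. Let $N,m\ge2$, $d,B\ge1$ and $0<\epsilon\le1/2$ satisfy*
$$m\ \ge\ C\,\epsilon^{-2}\,d\,B\,\ln^8 m. \tag{1}$$
*Choose $t_1,\dots,t_m$ independently and uniformly from $\mathbb Z_N^d$. With probability at least $1-1/m$, every nonzero $B$-sparse signal $\mathbf A$ on $\mathbb Z_N^d$ satisfies*
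$$\#\{i:\mathbf A(t_i)\ne0\}\cdot\#\{\omega:\widehat{\mathbf A}(\omega)\ne0\}\ \ge\ (1-\epsilon)\,m .$$

The difference of two $B$-sparse signals is $2B$-sparse. So, for $d=1$, a random set of $O(B\log^8(2B))$ positions distinguishes all $B$-sparse signals at once. The theorem covers every finite abelian group with $d$ generators, since such a group is a quotient of some $\mathbb Z_N^d$.

The bound is optimal up to a power of $\log B$. If $B$ divides $N$, the indicator of a residue class modulo $B$ is $B$-sparse, and it takes about $B\ln B$ random samples to meet every class.

We answer the second question positively for exact algebraic samples (Theorem 13). Both results concern exact data. We claim neither stability under noise nor a fast algorithm for samples known only as floating-point numbers. We now compare the results with earlier work.

**Uncertainty Principles.** Donoho and Stark [10] proved that the supports of a nonzero signal and of its spectrum have sizes whose product is at least $N$. Theorem 1 says that a small random sample inherits this inequality. For prime $N$, Chebotarev's theorem implies that *any* $2B$ positions determine a $B$-sparse signal; see Tao [21]. For prime powers, the sets with the analogous property were characterized in [2, 18], and a bound of $O(B\log B)$ random samples follows. Those arguments work at the single prime dividing $N$. We know of no earlier bound for general $N$ that is both independent of $N$ and close to linear in $B$.

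**Compressed Sensing.** Candès, Romberg and Tao [6] recover a fixed signal from $O(B\log N)$ random samples. Guarantees for all signals at once come from the restricted isometry property [20], for which Haviv and Regev [15] need $O(B\log^2B\log N)$ samples. Our bound is smaller when $\log N\gg\log^6B$. Restricted isometry requires $\Omega(B\log(N/B))$ samples, as does uniform recovery by $\ell_1$ minimization [12, Ch. 10], so neither can hold at our sample size for large $N$. We show that a weaker property does hold: for *every* set of $B$ frequencies, *most dilates* of the set are well conditioned on the sample (Theorem 12). The factor $d$ in (1) is needed in general, by the lower bound for $\mathbb Z_2^d$ in [3].

**Sublinear-Time Algorithms.** The algorithms of [13] and its successors, such as [9, 14], use correlated sample positions. The algorithm of [17] uses uniform samples but takes time at least linear in $N$. A key step in [13] dilates the spectrum by a random unit $\sigma$, which is done by reading the signal at the positions $\sigma t$. We borrow the random dilation but obtain it from the automorphism $\zeta\mapsto\zeta^\sigma$, so that no sample has to move.

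**Equations in Roots of Unity.** A zero of a sparse signal is a solution of a linear equation in roots of unity. For arbitrary complex coefficients and $B$ terms, the best bound we know of on the number of nondegenerate solutions is Evertse's $B^{3B^2}$ [11]. The simplest form of our argument gives $B^{6B}$ (Theorem 6). Conjugation is a standard device in this area, and the mean square of the conjugates of a cyclotomic number was used by Cassels [7].

**Organization.** Section 2 fixes notation. Section 3 presents an idealized argument, proves what second moments alone can give, and lists the obstacles to a near-linear bound. Section 4 removes these obstacles and proves Theorem 1. Section 5 gives the algorithm.

## 2. NOTATION AND PRELIMINARIES

Positions and frequencies lie in $\mathbb Z_N^d$, and the character with frequency $\omega$ is $t\mapsto\zeta^{\omega\cdot t}$. The letter $\sigma$ denotes a unit of $\mathbb Z_N$, uniformly random when it appears under an expectation. We write $y^\sigma$ for the image of $y\in\mathbb Q(\zeta)$ under $\zeta\mapsto\zeta^\sigma$. This map commutes with complex conjugation.

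For $\xi$ in $\mathbb Z_N^d$ or $\mathbb Z_N$, let $\mathrm{ord}(\xi)$ be its additive order and put $\rho(\xi)=\ln\mathrm{ord}(\xi)$. We call $\rho(\omega-\omega')$ the *distance* between $\omega$ and $\omega'$. Dilation by $\sigma$ preserves distances. At most $n^d$ elements of $\mathbb Z_N^d$ have order $n$, so
$$\#\{\xi:\rho(\xi)\le x\}\le e^{2dx}. \tag{2}$$
If $t$ is uniform, then $\xi\cdot t$ is uniform on the subgroup of $\mathbb Z_N$ of size $\mathrm{ord}(\xi)$. If $x\in\mathbb Z_N$ has order $n$, then $\zeta^{\sigma x}$ is a uniform primitive $n$-th root of unity. These roots sum to $0$ or $\pm1$, so
$$|\mathbb E_\sigma\,\zeta^{\sigma x}|\le 1/\varphi(n)\le\sqrt{2/n}, \tag{3}$$
where $\varphi$ is Euler's function.

For $I\subseteq[m]$ and a set $J$ of frequencies, put
$$V^\sigma(I,J)=\big(\zeta^{\sigma\omega\cdot t_i}\big)_{i\in I,\ \omega\in J},\qquad G^\sigma(I,J)=V^\sigma(I,J)^*\,V^\sigma(I,J).$$
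The $(\omega,\omega')$ entry of the Gram matrix $G^\sigma(I,J)$ is $\sum_{i\in I}\zeta^{\sigma(\omega'-\omega)\cdot t_i}$. It is unchanged when $J$ is translated.

Put $L=\ln m$, and let $p$ be the least even integer with $p\ge L$. If $C$ is large, (1) forces $m$ to be large and $B\le m$. The operator norm is $\|\cdot\|$, the identity matrix is $\mathrm{Id}$, and $\circ$ is the entrywise product. For a random matrix $Y$ we use two norms,
$$[Y]_p=(\mathbb E\|Y\|^p)^{1/p}\ \le\ \|Y\|_{(p)}=\big(\mathbb E\,\mathrm{tr}\,(Y^*Y)^{p/2}\big)^{1/p}.$$
Hölder's inequality gives $|\mathbb E\,\mathrm{tr}(Y_1\cdots Y_p)|\le\prod_k\|Y_k\|_{(p)}$.

We quote two results. The first is the restricted isometry theorem for bounded orthonormal systems, applied to a subset of the characters.

LEMMA 2. *([20]; [12, Theorem 12.32].) Fix $\Omega\subseteq\mathbb Z_N^d$ and $0<\delta<1$. Suppose $B\le m$ and $m\ge C_1\delta^{-2}BL^3\ln(2|\Omega|)$, where $C_1$ is an absolute constant. With probability at least $1-1/(2m)$, every $J\subseteq\Omega$ with $|J|\le B$ satisfies $\|G^1([m],J)-m\,\mathrm{Id}\|\le\delta m$.*

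The second is the noncommutative Khintchine inequality; see, e.g., [16]. For fixed Hermitian $Z_i$ and independent uniform signs $\eta_i$, it states that $\mathbb E\,\mathrm{tr}(\sum\eta_iZ_i)^p\le p^{p/2}\,\mathrm{tr}(\sum Z_i^2)^{p/2}$. Taking $Z_i=x_ix_i^*$ and using $m^{1/p}\le e$ gives the form we need.

LEMMA 3. *Let $x_i$ be fixed vectors of dimension at most $m$, with $\|x_i\|_2^2\le k$. Then*
$$\Big\|\sum\eta_ix_ix_i^*\Big\|_{(p)}\le e\sqrt{pk}\,\Big\|\sum x_ix_i^*\Big\|^{1/2}.$$

## 3. AN IDEAL ARGUMENT

### 3.1 Dilation by Conjugation

It is enough that one dilate of each frequency set be well conditioned.

LEMMA 4. *Suppose that, for some unit $\sigma$, every eigenvalue of $G^\sigma([m],S)$ is at least $(1-\epsilon)m$. Then every nonzero signal with frequencies in $S$ is nonzero at $(1-\epsilon)m/|S|$ or more of the samples.*

PROOF. Let $I$ index the samples at which the signal vanishes. The columns of $V^1(I,S)$ are dependent. Each minor of $V^\sigma(I,S)$ is a conjugate of the corresponding minor of $V^1(I,S)$, so the columns of $V^\sigma(I,S)$ are dependent too. Let $a$ be a unit vector in its kernel. The vector $V^\sigma([m],S)a$ vanishes on $I$ and has squared norm at least $(1-\epsilon)m$. Each of its entries has squared modulus at most $|S|$. □

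Ideally, for each $S$, a random $\sigma$ would make the rows of $V^\sigma([m],S)$ behave like fresh independent samples. A matrix Chernoff bound would then finish the proof, with no union bound over $S$.

### 3.2 Second Moments

Part of this ideal behavior follows from (3) alone, for arbitrary samples.

LEMMA 5. *Let $(z_{ij})$ be a finite matrix of roots of unity whose $B$ columns are linearly dependent. There are columns $j\ne j'$ such that $z_{ij}/z_{ij'}$ takes a single value on at least a fraction $1/(16B^6)$ of the rows.*

PROOF. Choose $N$ so that all entries are powers of $\zeta$. For every $\sigma$, the normalized Gram matrix of the conjugated columns is singular and has unit diagonal. Hence the squared moduli of its off-diagonal entries sum to at least 1. So for some $j\ne j'$ the ratios $w_i=z_{ij}/z_{ij'}$ satisfy
$$B^{-2}\le\mathbb E_\sigma\big|\mathbb E_i\,w_i^\sigma\big|^2\le\mathbb E_{i,i'}\,\frac1{\varphi(n_{ii'})}.$$
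Here $i,i'$ are independent uniform rows and $n_{ii'}$ is the multiplicative order of $w_i/w_{i'}$.

Let $\kappa$ be the largest probability of a value of $w_i$. Then $\Pr[n_{ii'}=n]\le\kappa\varphi(n)$. At most $2X^2$ integers $n$ have $\varphi(n)\le X$, so the right side above is at most $2\kappa X^2+1/X$. Taking $X=2B^2$ gives $\kappa\ge1/(16B^6)$. □

A solution of $a_1z_1+\dots+a_Bz_B=0$ is *nondegenerate* if no proper nonempty subsum vanishes.

THEOREM 6. *Let $B\ge2$ and let $a_1,\dots,a_B$ be nonzero complex numbers. Up to a common factor, the equation $\sum a_jz_j=0$ has at most $B^{6B}$ nondegenerate solutions in roots of unity.*

PROOF. For $B=2$ there is at most one. Let $B\ge3$, and take any finite set of inequivalent nondegenerate solutions as the rows of a matrix. By Lemma 5, at least a fraction $1/(16B^6)$ of them satisfy $z_j=wz_{j'}$ for fixed $j,j',w$. Substitute this into the equation. The merged coefficient $a_{j'}+wa_j$ is nonzero by nondegeneracy. We obtain inequivalent nondegenerate solutions of one equation with $B-1$ terms. By induction, the number of rows is at most $16B^6(B-1)^{6(B-1)}\le B^{6B}$. □

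For prime $B$ and $a_j=1$, the orderings of the $B$-th roots of unity give $(B-1)!$ solutions. So the theorem is optimal apart from the constant in the exponent.

### 3.3 Obstacles to the Ideal Argument

Second moments control the Frobenius norm, and cannot prove independence with much fewer than $B^2$ samples. Higher moments meet three obstacles.

- Dilation barely moves a difference of small order. These differences must be treated separately, but they need not divide $S$ into separated clusters.
- The set $S$ is chosen after the samples. It can be made to satisfy equations $\sum_k\xi_k\cdot t_{i_k}=0$ with $\xi_k\in S-S$, and every dilation preserves them.
- We cannot just discard the samples involved in such equations. There may be more than $B$ of them, while a sparse signal may be nonzero at only about $m/B$ samples.

## 4. A FEASIBLE ARGUMENT

Section 4.1 builds a filter that separates near pairs of frequencies from far pairs, and Section 4.2 handles the near pairs. Section 4.3 shows that, for any $J$, a set of $O(dp|J|)$ samples meets all the harmful equations. Section 4.4 handles far pairs on the other samples. Section 4.5 handles the exceptional samples by halving the frequency set, which halves the bound on their number.

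Throughout, we assume (1) and put
$$\Delta=100p^2,\qquad q=2p,\qquad\theta=1/(eq\Delta),\qquad K=4^q\Big/\binom{2q}{q}\le2\sqrt q\le3\sqrt p .$$

### 4.1 A Filter on Pairs of Frequencies

*Definition 1.* Let $H$ be the matrix with entries $h(\omega'-\omega)$, where
$$h(\xi)=\binom{2q}{q}^{-1}\sum_{s=-q}^{q}(-1)^s\binom{2q}{q+s}\,\mathrm{ord}(\xi)^{-\theta s^2}.$$
We also write $H$ for its principal submatrices.

The square exponents produce a zero of high order with small coefficients, a device known from Borwein, Erdélyi and Kós [5].

For a subgroup $\Gamma$ and a matrix $Y$ indexed by frequencies, let $Y_\Gamma$ keep the entries with $\omega'-\omega\in\Gamma$ and set the others to zero. It is block diagonal, with one block for each coset.

LEMMA 7. *The filter has the following properties.*

1. *$h(0)=0$ and $0\le h\le K$. If $\rho(\xi)\le\Delta$, then $h(\xi)\le e^{-2p}$.*
2. *There are reals $\lambda_1,\dots,\lambda_q$ with $1+\sum|\lambda_s|=K$, and random subgroups $\Gamma_s$ with $\Pr[\xi\in\Gamma_s]\le e^{-\theta\rho(\xi)}$, such that $Y-Y\circ H=\sum_s\lambda_s\,\mathbb E\,Y_{\Gamma_s}$ for every $Y$.*
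3. *$\|Y\circ H\|_{(p)}\le K\|Y\|_{(p)}$.*

PROOF. Let $y=\theta\rho(\xi)$, and let $g$ be a centered Gaussian of variance $2y$. Then $\mathbb Ee^{isg}=\mathrm{ord}(\xi)^{-\theta s^2}$. By the binomial theorem,
$$h(\xi)=\binom{2q}{q}^{-1}\mathbb E\,(2\sin(g/2))^{2q}.$$
This lies in $[0,K]$. It is also at most $\binom{2q}{q}^{-1}\mathbb Eg^{2q}=q!\,y^q\le(qy)^q$, which proves part 1.

For part 2, mark each prime power $r^k$ dividing $N$ independently with probability $1-r^{-\theta s^2}$. Let $\Gamma_s$ consist of the elements whose order is divisible by no marked prime power. This is a subgroup, and $\Pr[\xi\in\Gamma_s]=\mathrm{ord}(\xi)^{-\theta s^2}$. Now combine the terms $\pm s$ in Definition 1.

Part 3 follows from part 2, because passing to diagonal blocks does not increase a Schatten norm. □

### 4.2 Near Pairs

A typical block of $Y_{\Gamma_s}$ has small diameter. After translation it lies in a fixed set of frequencies whose size is bounded independently of $N$.

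LEMMA 8. *With probability at least $1-1/(2m)$, for all $S$ with $|S|\le B$ and all $\sigma$, the matrix $G=G^\sigma([m],S)$ satisfies*
$$\|G-G\circ H-m\,\mathrm{Id}\|\le\epsilon m/2 .$$

PROOF. Let $\Omega=\{\xi:\rho(\xi)\le4L/\theta\}$ and $\delta=\epsilon/(4K)$. By (2), $\ln|\Omega|=O(dL^4)$. Also $\delta^{-2}=O(\epsilon^{-2}L)$. So (1) implies the hypothesis of Lemma 2. Assume its conclusion.

Put $Y=G-m\,\mathrm{Id}$, so that $\|Y\|\le m^2$. The probability that two elements of $S$ at distance more than $4L/\theta$ share a coset of $\Gamma_s$ is at most $m^2e^{-4L}=m^{-2}$. Suppose this does not happen, and let $\omega_0$ be an element of a block $J$. Then $\sigma(J-\omega_0)\subseteq\Omega$, so that block of $Y$ has norm at most $\delta m$.

Hence $\mathbb E\|Y_{\Gamma_s}\|\le\delta m+1$. Lemma 7 gives $\|Y-Y\circ H\|\le K(\delta m+1)\le\epsilon m/2$. Finally, $Y\circ H=G\circ H$, since $H$ has zero diagonal. □

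### 4.3 Exceptional Samples

*Definition 2.* A *relation* consists of distinct indices $i_1,\dots,i_p\in[m]$ and elements $\xi_1,\dots,\xi_p\in\mathbb Z_N^d$ such that
$$\max_k\rho(\xi_k)>\Delta\qquad\text{and}\qquad\rho\Big(\sum_k\xi_k\cdot t_{i_k}\Big)\le\Delta/8 .$$
It is a *relation of $J$* if all the $\xi_k$ lie in $J-J$. Relations are *disjoint* if their index sets are.

LEMMA 9. *With probability at least $1-1/(2m)$, every $J$ with $|J|\le m$ has a set $\mathcal E(J)\subseteq[m]$, of size at most $96dp|J|$, that contains an index of every relation of $J$.*

Informally, naming a difference of order $n$ costs about $d\ln n$, while a relation that uses it has probability about $1/n$. So each difference pays for only $O(d)$ disjoint relations, however large $n$ is. A minimum spanning tree lets us make this comparison one scale at a time.

PROOF. Put $\Delta_j=2^j\Delta$. A relation has *scale* $j\ge1$ if $\Delta_{j-1}<\max_k\rho(\xi_k)\le\Delta_j$.

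A *labeled forest* $F$ is a nonempty set of triples $(u,v,\xi)\in[m]^2\times\mathbb Z_N^d$ whose pairs $\{u,v\}$ are the edges of a forest. Its *cost* is $W(F)=\sum_{(u,v,\xi)\in F}(\rho(\xi)+\Delta)$. Summing over all possible triples,
$$\sum_{(u,v,\xi)}e^{-4d(\rho(\xi)+\Delta)}\le m^2e^{-4\Delta}\sum_{n\ge1}n^{-3d}\le\tfrac12 .$$
It follows that
$$\sum_Fe^{-4dW(F)}\le e^{1/2}\le2. \tag{4}$$
Let $D(F)$ be the set of signed sums of labels along paths of $F$, including the empty path. It has at most $m^2$ elements.

Fix $F$ and $j$. There are at most $m^{3p}\le e^{\Delta/4}$ candidates for a relation of scale $j$ with all $\xi_k\in D(F)$. In each candidate, one term $\xi_k\cdot t_{i_k}$ is uniform on more than $e^{\Delta_j/2}$ values and is independent of the other terms. By (2), at most $e^{\Delta/4}$ values of the sum qualify. So the expected number of such relations is at most $e^{\Delta/2-\Delta_j/2}\le e^{-\Delta_j/4}$.

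Disjoint candidates involve independent samples. Hence the probability that there are $R=\lceil32dW(F)/\Delta_j\rceil$ disjoint relations of this kind is at most
$$e^{-R\Delta_j/4}\le e^{-4dW(F)}e^{-\Delta_j/8}.$$
By (4), the sum of these probabilities over all $F$ and $j$ is at most $1/(2m)$. Assume that none of the events occurs.

Given $J$, number its elements by members of $[m]$ and take a minimum spanning tree for the distance $\rho$. Label each edge by the difference of its endpoints. Let $F_j$ consist of the edges of length at most $\Delta_j$. By minimality, any two elements at distance at most $\Delta_j$ are joined by a path in $F_j$. So, if $J$ has a relation of scale $j$, then $F_j$ is nonempty and the relation uses only elements of $D(F_j)$. Therefore a disjoint family of relations of $J$ has at most $32dW(F_j)/\Delta_j$ members of scale $j$.

An edge of length $x$ contributes
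$$\sum_{j\ge1:\ \Delta_j\ge x}\frac{x+\Delta}{\Delta_j}\le3$$
to $\sum_jW(F_j)/\Delta_j$. So a maximal disjoint family has at most $96d|J|$ members. Let $\mathcal E(J)$ be the union of their index sets. □

### 4.4 Far Pairs

For the rest of Section 4, fix samples that satisfy the conclusions of Lemmas 8 and 9. With expectations taken over $\sigma$, define
$$\alpha(I,J)=[\,G^\sigma(I,J)\circ H\,]_p,\qquad\gamma(I,J)=[\,V^\sigma(I,J)\,]_p .$$
Note that $\gamma$ does not increase when $I$ shrinks.

LEMMA 10. *If $|J|\le m$ and $I\cap\mathcal E(J)=\emptyset$, then $\alpha(I,J)\le17p^2\sqrt{|J|}\,\gamma(I,J)+2$.*

The second half of the proof follows Pisier's argument for $p$-orthogonal sums [19]. We give it in full because our sums are only approximately orthogonal.

PROOF. Write $G^\sigma(I,J)=\sum_{i\in I}x_ix_i^*$, where $x_i^*$ is row $i$ of $V^\sigma(I,J)$. Put $X_i=(x_ix_i^*)\circ H$. Then
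$$\mathbb E_\sigma\,\mathrm{tr}(X_{i_1}\cdots X_{i_p})=\sum_{\omega_1,\dots,\omega_p\in J}\ \prod_kh(\xi_k)\ \ \mathbb E_\sigma\,\zeta^{\sigma\sum_k\xi_k\cdot t_{i_k}},$$
where $\xi_k=\omega_{k+1}-\omega_k$, cyclically.

Suppose the indices are distinct, and consider one summand. If every $\rho(\xi_k)\le\Delta$, its modulus is at most $e^{-2p^2}$ by Lemma 7. Otherwise, since $I$ contains no relation of $J$, the sum $\sum_k\xi_k\cdot t_{i_k}$ has order greater than $e^{\Delta/8}$. By (3), the modulus is then at most $K^p\sqrt2\,e^{-\Delta/16}\le e^{-2p^2}$. There are at most $m^{2p}\le e^{2p^2}$ choices of indices and frequencies, so
$$Q:=\sum_{i_1,\dots,i_p\ \mathrm{distinct}}\mathbb E_\sigma\,\mathrm{tr}(X_{i_1}\cdots X_{i_p})\qquad\text{satisfies}\qquad|Q|\le1 .$$

Let $f=\|\sum X_i\|_{(p)}$ and $r=\|\sum\eta_iX_i\|_{(p)}$, where the $\eta_i$ are independent signs. The indicator that $i_1,\dots,i_p$ are distinct is the determinant of the matrix $(\mathbf 1[i_k=i_l])_{k,l}$. Hence $Q=\sum_\pi\mathrm{sgn}(\pi)\Phi(\pi)$, where $\pi$ ranges over the permutations of $[p]$ and $\Phi(\pi)$ sums the expected traces over the tuples that are constant on the cycles of $\pi$. The identity contributes $f^p$.

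If $\pi$ moves $j$ points, we claim that $|\Phi(\pi)|\le r^jf^{p-j}$. For each cycle of length $b\ge2$, take fresh independent sign vectors $\eta^1,\dots,\eta^{b-1}$. Attach to the $b$ positions of the cycle the coordinatewise products
$$\eta^1,\ \ \eta^1\eta^2,\ \ \dots,\ \ \eta^{b-2}\eta^{b-1},\ \ \eta^{b-1}.$$
At a position with attached vector $\eta$ place the factor $\sum\eta_iX_i$, and at a fixed point place $\sum X_i$. Averaging over the signs forces the indices within each cycle to agree. So $\Phi(\pi)$ is the expected trace of the product of these $p$ factors. Each attached vector is uniformly distributed, and Hölder's inequality proves the claim.

At most $p^j$ permutations move exactly $j$ points. Therefore
$$f^p\le1+\sum_{j=2}^p(pr)^jf^{p-j}.$$
If $f\ge2pr$, the sum is at most $f^p/2$, and so $f\le2$. In all cases $f\le2pr+2$. By Lemmas 7 and 3, $r\le Ke\sqrt{p|J|}\,\gamma(I,J)$. The lemma follows, since $\alpha(I,J)\le f$ and $K\le3\sqrt p$. □

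### 4.5 Iteration

We now remove the condition on $I$. Keeping a random half of $J$ costs a factor of about 2 in $\alpha$. It also gains a factor of about 2 in $\sqrt{|J|}\,\gamma$, so the losses from successive halvings only add up.

LEMMA 11. *For every $I\subseteq[m]$ and every $J$ with $|J|\le B$,*
$$\alpha(I,J)\le O\big(L^3\sqrt B\,\gamma(I,J)+dBL^5\big).$$

PROOF. We show by induction on $\ell\le\lceil\log_2B\rceil$ that, for all $I$ and all $J$ with $|J|\le\min(B,2^\ell)$,
$$\alpha(I,J)\le a_\ell\,2^{\ell/2}\gamma(I,J)+b_\ell\,2^\ell. \tag{5}$$
Here $a_0=b_0=0$ and
$$a_\ell=2^{1/p}a_{\ell-1}+17p^2,\qquad b_\ell=2^{1/p}\big(b_{\ell-1}+28p\sqrt d\,a_{\ell-1}\big)+290dp^{3/2}.$$
Since $\ell\le2p$, we have $a_\ell=O(p^3)$ and $b_\ell=O(dp^5)$, so (5) implies the lemma. For $\ell=0$, (5) holds because $h(0)=0$.

Let $\ell\ge1$ and $I'=I\cap\mathcal E(J)$. Then $|I'|\le96dp2^\ell$. By the triangle inequality and Lemma 10,
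$$\alpha(I,J)\le17p^2\,2^{\ell/2}\gamma(I,J)+2+\alpha(I',J). \tag{6}$$

Divide $J$ into at most $2^{\ell-1}$ groups of size one or two. Independently for each group, keep a uniform element if the group is a pair, and keep its element with probability $1/2$ if it is a singleton. Call the resulting set $J'$, and let $P$ be the coordinate projection onto it. The set $J'$ is independent of $\sigma$, and $|J'|\le2^{\ell-1}$.

*The effect on $\alpha$.* Fix $\sigma$ and put $Y=G^\sigma(I',J)\circ H$. Its diagonal is zero. Its entries within groups form a matrix $Y_0$ of norm at most $K|I'|$, and $Y-Y_0=4\,\mathbb E_{J'}[PYP]$. For a unit vector $v$ we have $\|Pv\|_2^2\le1$ and $\mathbb E\|Pv\|_2^2=1/2$. So Hölder's inequality gives
$$|v^*(Y-Y_0)v|\le4\,\mathbb E_{J'}\big[\|PYP\|\,\|Pv\|_2^2\big]\le2^{1+1/p}\big(\mathbb E_{J'}\|PYP\|^p\big)^{1/p}.$$
Maximizing over $v$ and taking the $p$-norm over $\sigma$, we get
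$$\alpha(I',J)\le K|I'|+2^{1+1/p}\big(\mathbb E_{J'}\,\alpha(I',J')^p\big)^{1/p}. \tag{7}$$

*The effect on $\gamma$.* Fix $\sigma$ and put $V=V^\sigma(I',J)$. Let $z_g,z_g'$ be its columns in group $g$, with $z_g'=0$ for a singleton. For independent signs $\eta_g$,
$$VPV^*=\tfrac12VV^*+\tfrac12\sum_g\eta_g\,z_gz_g^*-\tfrac12\sum_g\eta_g\,z_g'z_g'^*.$$
The columns have squared norm at most $|I'|$. Lemma 3 therefore gives
$$\big(\mathbb E_{J'}\|VP\|^{2p}\big)^{1/p}\le\tfrac12\|V\|^2+e\sqrt{p|I'|}\,\|V\|\le\Big(\|V\|/\sqrt2+2\sqrt{p|I'|}\Big)^2 .$$
Take square roots, use that the $p$-norm is at most the $2p$-norm, and take the $p$-norm over $\sigma$. The result is
$$\big(\mathbb E_{J'}\,\gamma(I',J')^p\big)^{1/p}\le\gamma(I,J)/\sqrt2+2\sqrt{p|I'|}. \tag{8}$$

Apply the induction hypothesis to each pair $(I',J')$ in (7), and then use (8):
$$\alpha(I',J)\le K|I'|+2^{1/p}\Big(a_{\ell-1}2^{\ell/2}\gamma(I,J)+28p\sqrt d\,a_{\ell-1}2^\ell+b_{\ell-1}2^\ell\Big).$$
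Since $K|I'|+2\le290dp^{3/2}2^\ell$, substituting in (6) proves (5). □

THEOREM 12. *Assume (1). With probability at least $1-1/m$ over the samples, every set $S$ of at most $B$ frequencies satisfies*
$$\Pr_\sigma\big[\,\|G^\sigma([m],S)-m\,\mathrm{Id}\|>\epsilon m\,\big]\le1/m .$$

PROOF. The conclusions of Lemmas 8 and 9 hold together with probability at least $1-1/m$. Write $G=G^\sigma([m],S)$, $\alpha=\alpha([m],S)$ and $\gamma=\gamma([m],S)$. By Lemma 8, $\gamma^2\le[G]_p\le2m+\alpha$. Lemma 11 then gives
$$\alpha\le O\big(L^3\sqrt{B(2m+\alpha)}+dBL^5\big),$$
and hence $\alpha\le O(L^3\sqrt{Bm}+dBL^6)$. By (1), $\alpha\le\epsilon m/(2e)$. Markov's inequality shows that $\|G\circ H\|>\epsilon m/2$ for at most a fraction $e^{-p}\le1/m$ of the units. For the other units, Lemma 8 gives the stated bound. □

Theorem 1 follows by taking $S$ to be the support of $\widehat{\mathbf A}$ and applying Lemma 4 with any one good unit.

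## 5. FINDING THE FREQUENCIES

Let $d=1$. Choose $m=O(B\log^8(2B))$, with $m\ge1000B$, so that Theorem 12 applies to sets of size $4B$ with $\epsilon=1/10$. Call the sample set *good* if the conclusion of that theorem holds and no three samples are congruent modulo a divisor of $N$ larger than $m^4$. The second condition fails with probability at most $m^3\sum_{n>m^4}n^{-2}\le1/m$. So a random sample set is good with probability at least $1-2/m$.

We assume that the values $y_i=\mathbf A(t_i)$ lie in $\mathbb Z[\zeta]$ and that $|y_i^\sigma|\le M$ for all $\sigma$, where $M\ge2$ is known. The algorithm may ask for any $y_i^\sigma$ to polynomially many bits. Such requests take polynomial time if each $y_i$ is given by an arithmetic formula (without division) in integers and powers $\zeta^k$, with $k$ in binary. The conjugates are in general not further samples of $\mathbf A$, because the unknown coefficients are conjugated too.

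We use the standard search for large Fourier coefficients, from [13], in the form for every modulus given by Akavia, Goldwasser and Safra [1]. Given $\tau>0$ and query access to a function $F$ on $\mathbb Z_N$ with $|F|\le1$, it takes time $\mathrm{poly}(\log N,1/\tau)$. With high probability it outputs a list containing every $x$ with $|N^{-1}\sum_sF(s)\zeta^{-sx}|\ge\tau$. We run it on functions of $\sigma$.

THEOREM 13. *For every good sample set and every $B$-sparse signal whose samples are given as above, a randomized algorithm finds the support $S$ of $\widehat{\mathbf A}$ with probability at least $3/4$, in time $\mathrm{poly}(B\log(N)\log(M))$.*

The coefficients are then given by Cramer's rule.

PROOF. Let $v(\omega)=m^{-1/2}(\zeta^{\omega t_i})_{i\in[m]}$. Any $4B$ of these vectors are independent. So the coefficients $c_\omega$ lie in $\mathbb Q(\zeta)$, and $y^\sigma$ is in the span of the vectors $v(\sigma\omega)$, $\omega\in S$.

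The algorithm grows a set $\Lambda$ of at most $2B$ frequencies, starting from the empty set. While $S\not\subseteq\Lambda$, let $u^\sigma$ be the component of $y^\sigma$ orthogonal to the vectors $v(\sigma\omega)$, $\omega\in\Lambda$, scaled to unit length. Define
$$\mathrm{score}(\omega)=\mathbb E_\sigma\,|\langle u^\sigma,v(\sigma\omega)\rangle|^2 .$$

*Precision.* Let $D(\Lambda)$ be the Gram determinant of the vectors $\sqrt m\,v(\omega)$, $\omega\in\Lambda$. Let $D'(\Lambda)$ be the Gram determinant with $y$ appended. Both lie in $\mathbb Z[\zeta]$, and their conjugates lie in $[0,U]$, where $U=m^{2B+1}M^2$. We have $D(\Lambda)\ne0$, and $D'(\Lambda)=0$ exactly when $S\subseteq\Lambda$. Before scaling, $u^\sigma$ has squared norm $(D'/D)^\sigma$.

The product of the conjugates of a nonzero algebraic integer has modulus at least 1. So, for a nonzero $D$ or $D'$, at most a fraction $1/k$ of the conjugates are below $U^{-k}$. We can therefore test whether $S\subseteq\Lambda$ by evaluating random conjugates, as in [4, 8]. By Cramer's rule we can also compute $u^\sigma$ to within $1/k$, for all but a fraction $2/k$ of the units, in time $\mathrm{poly}(k,m,\log N,\log M)$. Fix a deterministic routine for this whose output always has norm at most 1. Using it changes each average below by $O(1/k)$, which is negligible for a suitable $k=\mathrm{poly}(m\log N)$.

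*Identification.* We list all $\omega$ with $\mathrm{score}(\omega)\ge1/(100B)$. Let $F_{ij}(\sigma)=u_i^\sigma\overline{u_j^\sigma}$ on units, and let $F_{ij}$ be zero elsewhere in $\mathbb Z_N$. For such an $\omega$,
$$10\le m\cdot\mathrm{score}(\omega)\le\sum_{i,j}\big|\mathbb E_\sigma F_{ij}(\sigma)\,\zeta^{-\sigma\omega(t_i-t_j)}\big| .$$
Call a pair $i\ne j$ *heavy* if its term is at least $m^{-2}$. The diagonal terms sum to 1, and the other terms that are not heavy sum to at most 1. If the heavy pairs formed a matching, they would contribute at most 1, since $u^\sigma$ is a unit vector. So there are two heavy pairs $\{i,j\}$ and $\{i,j'\}$.

Since $\varphi(N)/N\ge1/(1+\log_2N)$, the search for large coefficients finds $\omega(t_i-t_j)$ in the list for $F_{ij}$. Likewise it finds $\omega(t_i-t_{j'})$ in the list for $F_{ij'}$. These two values leave at most $\gcd(t_i-t_j,\,t_i-t_{j'},\,N)\le m^4$ possibilities for $\omega$, which the Euclidean algorithm enumerates. We try all triples of indices and all pairs of listed values.

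*Iteration.* By sampling $\sigma$, estimate the score of each listed $\omega\notin\Lambda$ to within $1/(100B)$. Keep the $B$ largest estimates, or all of them if there are fewer. Draw one kept frequency with probability proportional to its estimate, and add it to $\Lambda$.

Let $\Omega$ be any set of at most $B$ frequencies outside $S\cup\Lambda$. For all but a fraction $1/m$ of the units, the Gram matrix of the vectors $v(\sigma\omega)$, $\omega\in S\cup\Lambda\cup\Omega$, is within $0.1$ of the identity. The vector $u^\sigma$ lies in the span of those indexed by $S\cup\Lambda$ and is orthogonal to those indexed by $\Lambda$. Hence
$$\sum_{\omega\in S\setminus\Lambda}\mathrm{score}(\omega)\ge0.9\Big(1-\frac1m\Big),\qquad\sum_{\omega\in\Omega}\mathrm{score}(\omega)\le\frac{0.1^2}{0.9}+\frac Bm .$$
Allowing for unlisted frequencies and for estimation error, the kept estimates sum to at least $0.87$. Those outside $S$ sum to at most $0.03$. So each round adds a frequency outside $S$ with probability at most $0.04$.

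Stop when $S\subseteq\Lambda$, or after $2B$ rounds. Failure requires more than $B$ wrong additions, which has probability at most $0.08$ by Markov's inequality. Finally, output the $\omega\in\Lambda$ with $D'(\Lambda\setminus\{\omega\})\ne0$. When $S\subseteq\Lambda$, these are exactly the elements of $S$. Repetition makes the total failure probability of the subroutines less than $0.1$. □

## 6. CONCLUSION

The number of uniformly random samples needed to determine all $B$-sparse signals, in the worst case over the length $N$, lies between $\Omega(B\log B)$ and $O(B\log^8(2B))$. The factor $\log N$ in earlier bounds is needed for stable recovery but not for uniqueness. For exact cyclotomic data, the same samples can be decoded in time polynomial in $B\log(N)\log(M)$.

Two questions remain open. The first is whether $O(B\log B)$ samples always suffice. The second is how many digits of each sample are needed at this sample size when the conjugates are not available, and how fast such samples can be decoded.

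## 7. REFERENCES

[1] A. Akavia, S. Goldwasser and S. Safra. Proving hard-core predicates using list decoding. FOCS 2003.

[2] B. Alexeev, J. Cahill and D. G. Mixon. Full spark frames. J. Fourier Anal. Appl. 18, 2012.

[3] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. FOCS 2019.

[4] J. Blömer. A probabilistic zero-test for expressions involving roots of rational numbers. ESA 1998.

[5] P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on $[0,1]$. Proc. London Math. Soc. 79, 1999.

[6] E. Candès, J. Romberg and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. IEEE Trans. Inform. Theory 52, 2006.

[7] J. W. S. Cassels. On a conjecture of R. M. Robinson about sums of roots of unity. J. Reine Angew. Math. 238, 1969.

[8] Z.-Z. Chen and M.-Y. Kao. Reducing randomness via irrational numbers. SIAM J. Comput. 29, 2000.

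[9] M. Cheraghchi and J. Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334, 2026.

[10] D. Donoho and P. Stark. Uncertainty principles and signal recovery. SIAM J. Appl. Math. 49, 1989.

[11] J.-H. Evertse. The number of solutions of linear equations in roots of unity. Acta Arith. 89, 1999.

[12] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[13] A. C. Gilbert, S. Guha, P. Indyk, S. Muthukrishnan and M. Strauss. Near-optimal sparse Fourier representations via sampling. STOC 2002.

[14] H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal sparse Fourier transform. STOC 2012.

[15] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA 2016.

[16] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. Ann. Probab. 42, 2014.

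[17] V. Nakos, Z. Song and Z. Wang. (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. FOCS 2019.

[18] B. Osgood, A. Siripuram and W. Wu. Discrete sampling and interpolation: universal sampling sets for discrete bandlimited spaces. IEEE Trans. Inform. Theory 58, 2012.

[19] G. Pisier. An inequality for $p$-orthogonal sums in non-commutative $L_p$. Illinois J. Math. 44, 2000.

[20] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math. 61, 2008.

[21] T. Tao. An uncertainty principle for cyclic groups of prime order. Math. Res. Lett. 12, 2005.
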